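\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\relint}{relint}

\title{The Exact Consensus Tolerance of ADMM for\\ Convex Problems with Bounded Solution Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Alternating Direction Method of Multipliers (ADMM) can be run over a directed graph by replacing the network average at iteration $k$ with estimates accurate to a tolerance $\eta_k$. The standard convergence theorems require summable tolerances and a saddle point. This article determines exactly which tolerances are safe for finite-dimensional closed convex problems with a nonempty bounded solution set. The last iterates approach the solution set, on every such problem and for all errors within tolerance, if and only if the sum of the tolerances over any $o(\sqrt k)$ consecutive iterations ending at $k$ tends to zero. For nonincreasing tolerances the condition is $\eta_k=O(1/\sqrt k)$. Sufficiency needs no constraint qualification, multiplier or smoothness, and it holds for inexact Douglas--Rachford splitting in general. Every other nonincreasing schedule fails, under worst-case errors, on a two-agent problem in $\R^3$ with linear costs, compact sets and a saddle point. The proof rests on an estimate showing that, in finite dimension and while the primal iterates stay bounded, errors cannot make the multipliers travel much faster over a short period than over a long one.
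\\\\
\textit{keywords}: Distributed optimization, directed graphs, ADMM, Douglas--Rachford splitting, approximate consensus, nonsummable errors.
\end{abstract}

\section{Introduction}
Let $n$ agents, linked by a directed graph, cooperate to solve
\begin{align}\label{eq:prob}
\minimize_{x\in\R^p}\ \sum_{i=1}^n \tilde f_i(x)\quad\text{subject to}\quad A_ix=b_i,\quad x\in\X_i,\quad i=1,\dots,n.
\end{align}
Only agent $i$ knows the convex cost $\tilde f_i$, the pair $(A_i,b_i)$ and the convex set $\X_i$, which includes any local inequality constraints. ADMM \cite{boyd} reduces \eqref{eq:prob} to local minimizations and one network average per iteration. Over one-way links, consensus protocols usually deliver that average only approximately. The \texttt{DC-DistADMM} algorithm of Khatana and Salapaka \cite{ks} therefore stops the averaging, by the test of \cite{melbourne}, at a prescribed accuracy $\eta_k$. Its convergence theorem assumes compact sets, a saddle point, and nonincreasing tolerances with $\sum_k k\eta_k<\infty$. Yet the experiments in \cite{ks} behave well even with a constant tolerance. How accurate does the average have to be?

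Related work on directed graphs computes the average exactly in finite time \cite{jc}, uses a fixed number of rounds for smooth strongly convex costs \cite{rk}, or accepts an approximate solution \cite{jgkc}. For general convex problems, the reference condition on prescribed tolerances is summability, due to Rockafellar \cite{rock76} for the proximal point method and to Eckstein and Bertsekas \cite{eb} for ADMM. Relative error tests \cite{ey} replace the schedule by a condition on the current iterates. Nonsummable errors have been treated under coercivity \cite{zas}, and residual bounds for them are known when the iterates stay bounded \cite{bcp}.

Boundedness is the obstacle in \eqref{eq:prob}. The multiplier set is unbounded or empty as soon as two agents share an equality constraint, and the same can happen when private sets only touch. No agent can exclude this from its own data. Nonsummable errors can then carry the multipliers to infinity, where a small residual no longer indicates a good point. Ryu, Liu and Yin \cite{rly} analyze exact iterations without multipliers; under strong duality they show that the averages and the lower limit of the objective values are optimal. Bauschke and Moursi \cite{bm} treat exact iterations on inconsistent problems whose shifted version has a primal--dual solution. Andrews, Carpentier and Taylor \cite{act} allow both errors and missing multipliers, but for the augmented Lagrangian method and with summable errors. The scale $1/\sqrt k$ found below is familiar from the stopping rule $k\delta^2\to0$ for Landweber iteration with noise level $\delta$ \cite{ehn}.

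The contributions of this article are the following.
\begin{enumerate}
\item[(i)] \emph{A necessary and sufficient condition on the tolerances} (Theorem~\ref{thm:main}). Consider all closed convex problems \eqref{eq:prob} with a nonempty bounded solution set. The iterates approach that set, for every problem and all errors within tolerance, exactly when
\begin{align}\label{eq:introcond}
\eta_{k-N_k}+\dots+\eta_k\to0\quad\text{for every sequence of nonnegative integers } N_k=o(\sqrt k).
\end{align}
For nonincreasing tolerances this means $\eta_k=O(1/\sqrt k)$. Among such schedules the condition remains necessary under the compactness and saddle point assumptions of \cite{ks}.
\item[(ii)] \emph{A replacement for summability in inexact splitting} (Theorem~\ref{thm:dr}). Condition \eqref{eq:introcond} suffices for Douglas--Rachford splitting of any two closed convex functions on $\R^d$ whose sum has a nonempty bounded set of minimizers. This covers two-block ADMM with injective constraint matrices and errors in both subproblems.
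\item[(iii)] \emph{Fixed and slowly vanishing tolerances} (Theorem~\ref{thm:fixed}). On feasible problems with compact sets, a fixed small tolerance $\eta$ leaves a constraint violation $O(\eta^{1/3})$, with a constant independent of the multipliers. If the costs are also finite, and the sets are polyhedral or satisfy a Slater condition, any $\eta_k\to0$ suffices for convergence to the solution set.
\item[(iv)] \emph{An estimate at all time scales} (Theorem~\ref{thm:scales}). In $\R^d$, the displacement of an inexact orbit over a short window is controlled by the size of its primal iterates, its error rate and its long-run speed. This takes the place of the usual decrease of the distance to a saddle point.
\end{enumerate}
Convergence here is to the solution set, and hence to the solution when it is unique. The necessity statements concern worst-case errors within tolerance; a particular averaging protocol may produce milder ones.

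Section~\ref{sec:def} gives the definitions and assumptions. Section~\ref{sec:method} recalls the algorithm and writes it as a splitting method. Section~\ref{sec:results} states the results, Section~\ref{sec:example} illustrates how errors cause failure, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Definitions, Problem Formulation and Assumptions}\label{sec:def}
\subsection{Definitions, Notation and Assumptions}
All norms are Euclidean. The indicator $\mathcal I_S$ equals $0$ on $S$ and $+\infty$ elsewhere, and $\prox_f(z):=\argmin_u\{f(u)+\frac12\|u-z\|^2\}$. Put $f_i:=\tilde f_i+\mathcal I_{\X_i}$.

\begin{assump}\label{as:convex}
Each $\tilde f_i:\R^p\to\R\cup\{+\infty\}$ is closed and convex, each $\X_i$ is closed and convex, and each $f_i$ is proper.
\end{assump}

\begin{assump}\label{as:bounded}
Problem \eqref{eq:prob} has a finite optimal value, and its solution set $\X^*$ is nonempty and bounded.
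\end{assump}

\noindent Under Assumption~\ref{as:convex}, Assumption~\ref{as:bounded} holds whenever one $\X_i$ is compact and some feasible point has finite cost.

\begin{definition}[Admissible sequence]\label{def:adm}
A sequence $\eta_k\ge0$ is admissible if $\omega(\sigma)\to0$ as $\sigma\downarrow0$, where
\begin{align*}
\omega(\sigma):=\limsup_{k\to\infty}\sum_{k-\sigma\sqrt k\le t\le k}\eta_t .
\end{align*}
\end{definition}

\noindent Admissibility implies \eqref{eq:introcond}. Conversely, if $\omega(\sigma)>c>0$ for all $\sigma>0$, choosing one window of sum above $c$ for each $\sigma=1/m$ contradicts \eqref{eq:introcond}. Summable sequences and $O(1/\sqrt k)$ sequences are admissible, and so are sums and shifts of admissible sequences. If $\eta_k$ is nonincreasing, then $\omega(\sigma)\ge\sigma\limsup_k\sqrt k\,\eta_k$. Hence a nonincreasing sequence is admissible if and only if it is $O(1/\sqrt k)$.

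\subsection{Standard Douglas--Rachford Method}
Let $f,g$ be closed proper convex functions on $\R^d$. Define
\begin{gather*}
u(z):=\prox_f(z),\qquad v(z):=\prox_g(2u(z)-z),\qquad r(z):=u(z)-v(z),\\
Tz:=z-r(z),\qquad \Phi(z):=f(u(z))+g(v(z)).
\end{gather*}
The maps $u$ and $v$ are nonexpansive, and $T$ is firmly nonexpansive \cite{lm,eb}:
\begin{align}\label{eq:fne}
\|Tz-Tz'\|^2+\|r(z)-r(z')\|^2\le\|z-z'\|^2,\quad\text{that is,}\quad \ip{r(z)-r(z')}{Tz-Tz'}\ge0.
\end{align}
In particular $\|r(Tz)\|\le\|r(z)\|$. For every $c\in\R^d$,
\begin{align}\label{eq:id}
\|z-c\|^2-\|Tz-c\|^2=2\ip{r(z)}{Tz-c}+\|r(z)\|^2 .
\end{align}
The proximal steps give $Tz-u(z)+r(z)\in\partial f(u(z))$ and $u(z)-Tz\in\partial g(v(z))$. Adding the two subgradient inequalities yields, for all $u',v'$ and $r':=u'-v'$,
\begin{align}\label{eq:basic}
f(u')+g(v')-\Phi(z)\ge\ip{Tz}{r'-r(z)}+\ip{r(z)}{u'}-\ip{r'}{u(z)} .
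\end{align}
The case $u'=v'$ is \cite[Lemma 4]{rly}.

\begin{definition}[Orbit]
An orbit with errors $\xi^k$ is a sequence with $z^{k+1}=Tz^k+\xi^k$. It is exact if all errors vanish. Along an orbit, $u^k,v^k,r^k$ stand for $u(z^k),v(z^k),r(z^k)$.
\end{definition}

\noindent Since $T$ is nonexpansive, the distance between two orbits grows by at most the sum of the norms of their errors. This fact is used repeatedly.

\section{ADMM with Approximate Consensus}\label{sec:method}
Fix a penalty $\gamma>0$ and any initial values. The updates of \cite{ks} at agent $i$ are
\begin{align}
x_i^{k+1}&=\argmin_x\Big\{f_i(x)+\tfrac\gamma2\|x-y_i^k+\lambda_i^k/\gamma\|^2+\tfrac\gamma2\|A_ix-b_i+\mu_i^k/\gamma\|^2\Big\},\label{eq:x}\\
y_i^{k+1}&=\tfrac1n\textstyle\sum_{j=1}^n\big(x_j^{k+1}+\lambda_j^k/\gamma\big)+e_i^{k+1},\qquad \|e_i^{k+1}\|\le\eta_{k+1},\label{eq:y}\\
\lambda_i^{k+1}&=\lambda_i^k+\gamma(x_i^{k+1}-y_i^{k+1}),\qquad \mu_i^{k+1}=\mu_i^k+\gamma(A_ix_i^{k+1}-b_i).\label{eq:dual}
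\end{align}
The network enters only through the error bound in \eqref{eq:y}. Any averaging routine that meets it may be used, whatever its topology, delays or quantization. The errors may depend on the whole history.

Stack the agents' vectors as $\x^k,\y^k,\lambda^k,\mu^k,e^k,\bb$. Let $\A$ be block diagonal with blocks $A_i$, and let $\Pi$ be the orthogonal projection onto the consensus subspace $\mathcal C_0:=\{\x:x_1=\dots=x_n\}$.

\begin{lemma}\label{lem:dr}
Let Assumption~\ref{as:convex} hold. Put $f(\x,\mathbf t):=\gamma^{-1}\sum_if_i(x_i)+\mathcal I_{\{0\}}(\mathbf t-\A\x+\bb)$ and $g:=\mathcal I_{\mathcal C_0\times\{0\}}$. Then $z^k:=(\y^k-\lambda^k/\gamma,\,-\mu^k/\gamma)$ satisfies
\begin{align}\label{eq:orbit}
u(z^k)=(\x^{k+1},\A\x^{k+1}-\bb),\qquad z^{k+1}=Tz^k+(2e^{k+1}-e^k,\,0),
\end{align}
where $e^0:=(I-\Pi)\y^0-\Pi\lambda^0/\gamma$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:dr}.\end{proof}

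\section{Convergence Results}\label{sec:results}
The first three results hold for arbitrary closed proper convex $f$ and $g$. They need no solution, not even a feasible point. The first says that a fast oscillation of an exact orbit cannot be much larger than the primal iterates.

\begin{lemma}\label{lem:osc}
Let $z^0,\dots,z^N$ be an exact orbit of diameter at most $\rho$, with $\|u^t\|\le D$ for $t<N$. Then, for integers $1\le H\le N/2$,
\begin{align*}
\|z^N-z^{N-H}\|\le4\big(D+\rho\sqrt{H/N}\big).
\end{align*}
\end{lemma}
\begin{proof}See Appendix~\ref{app:osc}.\end{proof}

\begin{lemma}\label{lem:near}
Under the hypotheses of Lemma~\ref{lem:osc}, there is a point $a$ with
\begin{align*}
\|a-z^N\|=H\|r(a)\|\le12\big(D+\rho\sqrt{H/N}\big).
\end{align*}
\end{lemma}
\begin{proof}See Appendix~\ref{app:near}.\end{proof}

\begin{theorem}[\textbf{Displacement at all time scales}]\label{thm:scales}
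For every $d$ there is a constant $C_d\ge1$ with the following property. Let $z^0,\dots,z^K$ be an orbit in $\R^d$, let $1\le N\le K$, and let $V>0$ satisfy
\begin{enumerate}
\item[(a)] $\|u^t\|\le VN$ for $t<K$;
\item[(b)] $\|z^t-z^K\|\le VK$ for $t\le K$;
\item[(c)] $\sum_{t=K-j}^{K-1}\|\xi^t\|\le Vj$ for $N\le j\le K$.
\end{enumerate}
Then $\|z^t-z^K\|\le C_dVN$ for $K-N\le t\le K$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:scales}.\end{proof}

\noindent The reason is geometric. Whenever the average speed rises by a large factor as the window shrinks, the orbit must approach $z^K$ from a new direction. In $\R^d$ the number of well separated directions is bounded.

\subsection{The Exact Tolerance}
\begin{theorem}[\textbf{Splitting with admissible errors}]\label{thm:dr}
Let $f,g$ be closed proper convex functions on $\R^d$. Suppose that $f+g$ is proper and that $S:=\argmin(f+g)$ is nonempty and bounded. Then every orbit for which $\|\xi^k\|$ is admissible satisfies
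\begin{align*}
\dist(u^k,S)\to0,\qquad u^k-v^k\to0,\qquad \|z^k\|=O(\sqrt k).
\end{align*}
\end{theorem}
\begin{proof}See Appendix~\ref{app:conv}.\end{proof}

\begin{theorem}[\textbf{Necessary and sufficient tolerance}]\label{thm:main}
Fix $\gamma>0$ and a sequence $\eta_k\ge0$.
\begin{enumerate}
\item[(a)] Suppose that $\eta_k$ is admissible. Under Assumptions~\ref{as:convex} and~\ref{as:bounded}, every run of \eqref{eq:x}--\eqref{eq:dual} satisfies, for all $i,j$,
\begin{align}\label{eq:goal}
\dist(x_i^k,\X^*)\to0,\qquad x_i^k-x_j^k\to0,\qquad A_ix_i^k-b_i\to0 .
\end{align}
If the $\tilde f_i$ are finite everywhere, then $\sum_i\tilde f_i(x_i^k)$ tends to the optimal value.
\item[(b)] Suppose that $\eta_k$ is not admissible. There is a problem satisfying Assumptions~\ref{as:convex} and~\ref{as:bounded}, with $n=2$, $p=3$, compact sets and no equality constraints, and there is a run started from zero, such that $\limsup_k\dist(x_1^k,\X^*)>0$.
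\item[(c)] If $\eta_k$ is nonincreasing and not $O(1/\sqrt k)$, the problem in (b) can be chosen with linear costs and with a saddle point.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), apply Theorem~\ref{thm:dr} to the orbit of Lemma~\ref{lem:dr}. Its errors have norm at most $\sqrt n(2\eta_{k+1}+\eta_k)$ for $k\ge1$, and $S=\{((x,\dots,x),0):x\in\X^*\}$. This gives \eqref{eq:goal}. Finite convex functions are continuous, which gives the last claim. For (b) and (c), see Appendix~\ref{app:nec}.
\end{proof}

\begin{remark}[General ADMM]
Consider minimizing $\phi_1(x)+\phi_2(y)$ subject to $M_1x+M_2y=c$, with $\phi_1,\phi_2$ closed proper convex and $M_1,M_2$ injective. Put $g(M_1x):=\phi_1(x)/\gamma$ and $f(c-M_2y):=\phi_2(y)/\gamma$, with value $+\infty$ elsewhere. For ADMM with multiplier $\lambda^k$, let $z^k:=M_1x^{k+1}+\lambda^k/\gamma$, $\tilde u:=c-M_2y^{k+1}$ and $\tilde v:=M_1x^{k+2}$. The two subproblems compute $\tilde u\approx\prox_f(z^k)$ and $\tilde v\approx\prox_g(2\tilde u-z^k)$, and $z^{k+1}=z^k-\tilde u+\tilde v$. So $\|\xi^k\|$ is at most a constant times the distances to the exact subproblem solutions. If those distances are admissible and the solution set is nonempty and bounded, Theorem~\ref{thm:dr} shows that $(x^k,y^k)$ approaches it.
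\end{remark}

\begin{remark}
Convergence to a single point cannot be expected from nonsummable tolerances when the solution is not unique. With zero costs and $\X_i=[-1,1]$, the errors can move the common value back and forth forever.
\end{remark}

\begin{remark}
The bound on the consensus rounds in \cite[Lemma 3]{ks} is logarithmic in $1/\eta_k$. Taking $\eta_k=1/\sqrt k$ therefore lowers the constant in the $O(k\log k)$ round count, not its order. The saving is polynomial when accuracy has polynomial cost, as with subproblems solved by subgradient steps or sampling.
\end{remark}

\subsection{Fixed and Slowly Vanishing Tolerances}
\begin{theorem}\label{thm:fixed}
Let Assumptions~\ref{as:convex} and~\ref{as:bounded} hold, and let every $\X_i$ be compact.
\begin{enumerate}
\item[(a)] If $\eta:=\limsup_k\eta_k\le1$, then every run of \eqref{eq:x}--\eqref{eq:dual} satisfies
\begin{align*}
\limsup_{k\to\infty}\big(\|\x^k-\Pi\x^k\|+\|\A\x^k-\bb\|\big)\le C\eta^{1/3},
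\end{align*}
where $C$ depends only on the dimensions, $\|\A\|$ and the diameters of the sets.
\item[(b)] Suppose also that the $\tilde f_i$ are finite everywhere, and that either every $\X_i$ is polyhedral or some feasible point lies in $\bigcap_i\relint\X_i$. Then \eqref{eq:goal} holds whenever $\eta_k\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:fixed}.\end{proof}

\noindent Thus, with vanishing tolerances, the failure in Theorem~\ref{thm:main}(b) is silent. The agents reach agreement and become feasible in the limit, while returning infinitely often to points far from optimal.

\section{An Illustrative Example}\label{sec:example}
Write points of $\R^3$ as $(h,s)$, with $h\in\R$ and $s\in\R^2$. Let $\mathcal B$ be the unit disc centered at $(-1,0)$. Two agents have the cost $h$ and the sets
\begin{align*}
\X_1=\{(h,s):0\le h\le1,\ s\in h\mathcal B\},\qquad \X_2=\{(h,s):0\le h\le1,\ -s\in h\mathcal B\}.
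\end{align*}
These truncated cones touch along the axis $s=0$. The unique solution is the origin, and zero is a multiplier.

Let $\gamma=1$, and let the agents' states be mirror images. Then agent 1 follows the operator $T$ of $f=h+\mathcal I_{\X_1}$ and $g=\mathcal I_{\{s=0\}}$. Take $w$ on the parabola $\|w\|-w_1=1$, and put $\beta:=(-1,0)+w/\|w\|$. Then $\ip\beta w=\max_{\beta'\in\mathcal B}\ip{\beta'}w=1$, so $(0,w)\in\partial f(h,h\beta)$ for all $h\in[0,1]$. Hence the state $z=(h,w+h\beta)$ has
\begin{align*}
u(z)=(h,h\beta),\qquad \|r(z)\|=h\sqrt{2/\|w\|}.
\end{align*}
For $h=0$ these states are fixed points, so errors can move $w$ along the parabola without resistance. Far out, very small errors overcome the residual and raise $h$. The proof of Theorem~\ref{thm:main}(c) shapes $\mathcal B$ so that this happens for any given nonincreasing schedule that is not $O(1/\sqrt k)$.

\section{Conclusion and Future Work}\label{sec:concl}
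For finite-dimensional closed convex problems with a nonempty bounded solution set, the worst-case consensus accuracy that ADMM needs is given exactly by \eqref{eq:introcond}. The schedule $\eta_k=1/\sqrt k$ is safe on this whole class, so agents can adopt it without checking how their private constraints meet. No nonincreasing schedule of larger order has this property.

The constant $C_d$ obtained here is doubly exponential in $d$, and it enters Theorem~\ref{thm:fixed}(a). Its true growth and the best exponent in that theorem are left open. So are infeasible problems, and the question of whether the errors actually produced by push-sum permit looser schedules.

\appendix
\subsection{Proof of Lemma~\ref{lem:dr}}\label{app:dr}
The formula for $u(z^k)$ restates \eqref{eq:x}. Since $\prox_g(\x,\mathbf t)=(\Pi\x,0)$, the second block of $Tz^k$ is $-\mu^{k+1}/\gamma$, and its first block is
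\begin{align*}
(2\Pi-I)\x^{k+1}+(I-\Pi)(\y^k-\lambda^k/\gamma).
\end{align*}
By \eqref{eq:y} and \eqref{eq:dual}, the first block of $z^{k+1}$ is $(2\Pi-I)(\x^{k+1}+\lambda^k/\gamma)+2e^{k+1}$. The difference is $2e^{k+1}-[(I-\Pi)\y^k-\Pi\lambda^k/\gamma]$. For $k\ge1$ the same updates give $(I-\Pi)\y^k=(I-\Pi)e^k$ and $\Pi\lambda^k/\gamma=-\Pi e^k$. So the bracket equals $e^k$ for all $k\ge0$. \qed

\subsection{Proof of Lemma~\ref{lem:osc}}\label{app:osc}
Put $\Lambda_t:=\Phi(z^t)-\ip{r^t}{z^{t+1}}$. Inequality \eqref{eq:basic} with $z=z^s$ and $(u',v')=(u^t,v^t)$ reads
\begin{align}\label{eq:two}
\Lambda_t-\Lambda_s\ge\ip{z^{t+1}-z^t}{z^{t+1}-z^{s+1}}+\ip{r^s}{u^t}-\ip{r^t}{u^s},\qquad 0\le s,t<N .
\end{align}
Sum this over all pairs with $t\equiv s+h\pmod N$ and $1\le h\le H$. Every index occurs $H$ times in each role, so the left side sums to zero. Write $\Delta_j:=\|z^{j+H}-z^j\|$.

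The first term on the right is at least $\frac12(\|z^{t+1}-z^{s+1}\|^2-\|z^t-z^{s+1}\|^2)$. Fix $s$ and sum over $t$. For $s<N-H$ this telescopes to $\frac12\Delta_{s+1}^2$. For each of the other $H$ values of $s$, the range $t>s$ contributes at least $0$, and the range starting at $t=0$ contributes at least $-\rho^2/2$.

In the second term, fix $t$ and sum the vectors $r^s=z^s-z^{s+1}$. The sum has norm $\Delta_{t-H}$ if $t\ge H$, and at most $2\rho$ otherwise. In the third term, fix $s$. The sum of the $r^t$ has norm $\Delta_{s+1}$ if $s<N-H$, and at most $2\rho$ otherwise. Together with $\Delta_0\le\rho$, these bounds give
\begin{align*}
\sum_{j=1}^{N-H}\big(\tfrac12\Delta_j^2-2D\Delta_j\big)\le H\big(\tfrac12\rho^2+5D\rho\big).
\end{align*}
Now $2D\Delta_j\le\Delta_j^2/4+4D^2$, and $\Delta_j$ is nonincreasing because $T$ is nonexpansive. With $\theta:=H/N\le1/2$,
\begin{align*}
\Delta_{N-H}^2\le16D^2+4\theta\rho^2+40\theta D\rho\le16\big(D+\rho\sqrt\theta\big)^2 .
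\end{align*}
This is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:near}}\label{app:near}
The argument is a discrete form of the usual comparison of a contraction semigroup with its resolvent \cite{brezis}. Put $\Delta:=4(D+\rho\sqrt{H/N})$. By Lemma~\ref{lem:osc}, $\|z^t-z^N\|\le\Delta$ for $N-H\le t\le N$.

Let $a$ be the fixed point of the contraction $a\mapsto(z^N+HTa)/(1+H)$. Then $z^N-a=Hr(a)$. Put $X:=H\|r(a)\|$. From $\|z^{t+1}-a+r(a)\|\le\|z^t-a\|$ it follows, for $N-H\le t<N$, that
\begin{align*}
\|z^t-a\|^2-\|z^{t+1}-a\|^2\ge2\ip{z^{t+1}-a}{r(a)}\ge2(X-\Delta)X/H .
\end{align*}
Summing gives $(X+\Delta)^2-X^2\ge2X^2-2\Delta X$. Hence $X\le(1+\sqrt{3/2})\Delta\le3\Delta$. \qed

\subsection{Proof of Theorem~\ref{thm:scales}}\label{app:scales}
Put $\kappa:=10^{16}$, $m:=5^d+1$ and $C_d:=\kappa^{m+1}$. Let $\rho(j):=\max_{K-j\le t\le K}\|z^t-z^K\|$, and suppose that $\rho(N)>C_dVN$.

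\emph{Step 1: scales.} For $1\le i\le m$, let $N_i$ be the largest $j\le K$ with $\rho(j)\ge\kappa^iVj$, and put $\rho_i:=\rho(N_i)$. Both sequences are nonincreasing in $i$, and $N\le N_i\le K/\kappa$ by (b). Maximality gives
\begin{align}\label{eq:scale}
\kappa^iVN_i\le\rho_i\le\rho(2N_i)<2\kappa^iVN_i .
\end{align}
Since $\rho_i\ge\rho(N)>\kappa^{m+1}V$, this also gives $N_i>\kappa/2$. Choose $t_i\in[K-N_i,K]$ with $\|z^{t_i}-z^K\|=\rho_i$.

\emph{Step 2: an almost fixed point at each scale.} Start an exact orbit at $z^{t_i-N_i}$ and run it for $N_i$ steps. By (c), it stays within $2VN_i\le2\rho_i/\kappa$ of the given orbit. By \eqref{eq:scale} its diameter is at most $5\rho_i$, and by (a) its values of $u$ before the last step have norm at most $3\rho_i/\kappa$.

Apply Lemma~\ref{lem:near} with $H=\lceil N_i/\sqrt\kappa\rceil\le2N_i/\sqrt\kappa$. Since $38/\kappa+60\sqrt2\,\kappa^{-1/4}<1/100$, it yields a point $a_i$ with
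\begin{align}\label{eq:ai}
\|a_i-z^{t_i}\|\le\rho_i/100,\qquad \|r(a_i)\|\le\rho_i/(100H)\le\kappa^{i+1/2}V .
\end{align}

\emph{Step 3: separated directions.} Let $i<j$. One step of the orbit increases the distance to $a_i$ by at most $\|r(a_i)\|+\|\xi^t\|$. From time $t_j$ to time $K$, the total increase is at most
\begin{align*}
(\kappa^{i+1/2}+1)VN_j\le2\rho_j/\sqrt\kappa\le\rho_j/100 .
\end{align*}
With $q_i:=a_i-z^K$, this and \eqref{eq:ai} give
\begin{align}\label{eq:besi}
\|q_i\|\le\|q_i-q_j\|+\rho_j/50 .
\end{align}
Also $0.99\rho_i\le\|q_i\|\le1.01\rho_i$ for every $i$, so $\|q_j\|-\|q_i\|\le\rho_j/50$. For the unit vectors $\hat q_i:=q_i/\|q_i\|$, it follows that
\begin{align*}
\|q_i-q_j\|\le\big|\|q_i\|-\|q_j\|\big|+\|q_j\|\,\|\hat q_i-\hat q_j\|\le\|q_i\|-\|q_j\|+\rho_j/25+\|q_j\|\,\|\hat q_i-\hat q_j\| .
\end{align*}
Substitution in \eqref{eq:besi} gives $\|\hat q_i-\hat q_j\|\ge1-0.06/0.99>1/2$.

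The proof ends with the packing count used for the Besicovitch covering theorem \cite{eg}. The $m$ balls of radius $1/4$ around the $\hat q_i$ are disjoint and lie in a ball of radius $5/4$. Thus $m\le5^d$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:dr}}\label{app:conv}
Translate the variables and add a constant so that $0\in S$ and $f(0)+g(0)=0$. Fix $R$ such that $S$ lies in the open ball of radius $R$. By lower semicontinuity, $f+g\ge c_0$ on the sphere of radius $R$, for some $c_0>0$. Convexity gives
\begin{align}\label{eq:shrink}
f(\theta u)+g(\theta v)\le\theta\big(f(u)+g(v)\big),\qquad0<\theta\le1 .
\end{align}
Let $\omega$ be as in Definition~\ref{def:adm}, for the sequence $\|\xi^k\|$.

\emph{Step 1: two consequences of the boundedness of $S$.} For any sequences $u_m,v_m$,
\begin{align}\label{eq:closed}
u_m-v_m\to0\ \text{ and }\ \limsup_m\big(f(u_m)+g(v_m)\big)\le0\quad\Longrightarrow\quad\dist(u_m,S)\to0 .
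\end{align}
Indeed, if $\|u_m\|\ge R$ infinitely often, then \eqref{eq:shrink} with $\theta=R/\|u_m\|$ produces a cluster point of norm $R$ at which $f+g\le0$. This is impossible. So the sequence is bounded, and its cluster points lie in $S$.

Next, the function $P(r):=\inf\{f(u)+g(v):u-v=r\}$ is convex and $P(0)=0$. It is lower semicontinuous at $0$. Otherwise \eqref{eq:closed} would produce a point of $S$ with negative value. Hence $P$ is proper, and $P(0)$ is the supremum of the values at $0$ of its affine minorants \cite[Sections 7 and 12]{rockbook}. For every $\epsilon>0$ there is therefore a vector $w_\epsilon$ with
\begin{align}\label{eq:G}
G_\epsilon(u,v):=f(u)+g(v)-\ip{w_\epsilon}{u-v}+\epsilon\ge0\qquad\text{for all }u,v .
\end{align}

\emph{Step 2: growth of the orbit.} Taking $u'=v'=0$ in \eqref{eq:basic} gives
\begin{align}\label{eq:val}
\Phi(z)\le\ip{r(z)}{Tz}.
\end{align}
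With \eqref{eq:G} and \eqref{eq:id}, this yields $\|Tz-w_1\|^2\le\|z-w_1\|^2+2$. By induction, for any errors,
\begin{align}\label{eq:growth}
\|z^k-w_1\|\le\|z^0-w_1\|+\sqrt{2k}+\textstyle\sum_{t<k}\|\xi^t\| .
\end{align}

Choose $\sigma_0>0$ with $\omega(\sigma_0)<\infty$, and group the indices $t$ by the value of $\lfloor2\sqrt t/\sigma_0\rfloor$. A group with last element $k$ lies in $[k-\sigma_0\sqrt k,k]$, so the error sums over the groups are uniformly bounded. Since $\sqrt K-\sqrt{K-j}\le j/\sqrt K$, the interval $[K-j,K]$ meets $O(1+j/\sqrt K)$ groups. Together with \eqref{eq:growth}, this gives $M\ge1$ such that
\begin{align}\label{eq:M}
\sum_{t=K-j}^{K-1}\|\xi^t\|\le M\Big(1+\frac j{\sqrt K}\Big),\qquad\max_{t\le K}\|z^t\|\le M\sqrt K\qquad(1\le j\le K).
\end{align}
As $u$ is nonexpansive, $D_k:=1+\max_{t\le k}\|u^t\|$ is also $O(\sqrt k)$.

\emph{Step 3: averages over a window.} Fix $\sigma>0$. For large $k$, put
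\begin{align*}
N:=\lfloor\sigma\sqrt k\rfloor,\qquad W:=\{k-N+1,\dots,k\},\qquad E:=D_k+\sigma,\qquad \bar r_k:=\tfrac1N\textstyle\sum_{t\in W}r^t .
\end{align*}
By \eqref{eq:M} and $1/\sqrt{k+1}\le\sigma/N$, Theorem~\ref{thm:scales} applies with $K=k+1$ and $V=2ME/N$. Put $B:=2MC_d$, which depends on neither $\sigma$ nor $k$. Then
\begin{align}\label{eq:win}
\|z^t-z^{k+1}\|\le BE\quad(t\in W),\qquad\sum_{t\in W}\|\xi^t\|\le M(1+\sigma)\le BE,\qquad\|\bar r_k\|\le\frac{2BE}N .
\end{align}
The last bound follows from $r^t=z^t-z^{t+1}+\xi^t$. For $t\in W$, also $\|Tz^t-z^{k+1}\|^2\ge\|z^{t+1}-z^{k+1}\|^2-2BE\|\xi^t\|$. Summing \eqref{eq:id} with $c=z^{k+1}$ therefore gives
\begin{align}\label{eq:avg}
\frac1N\sum_{t\in W}\Big(\ip{r^t}{Tz^t}+\tfrac12\|r^t\|^2\Big)\le\ip{\bar r_k}{z^{k+1}}+\frac{2B^2E^2}N .
\end{align}

\emph{Step 4: from the average to the last iterate.} This is a finite version of the recurrence of bounded nonexpansive orbits \cite{ds}. Let $0<\delta\le BE$. A ball of radius $BE$ is covered by at most $L:=(3BE/\delta)^d$ balls of radius $\delta$. So $W$ has a subset of at least $N/L$ indices whose states are pairwise within $2\delta$.

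Shift this subset forward until its largest element is $k$, and call the result $W'\subset W$. By nonexpansiveness, $\|z^t-z^k\|\le2\delta+2\sum_{s\in W}\|\xi^s\|$ for $t\in W'$. The averages $\bar u_k,\bar v_k$ of $u^t,v^t$ over $W'$ thus satisfy
\begin{align}\label{eq:close}
\max\big\{\|\bar u_k-u^k\|,\|\bar v_k-v^k\|\big\}\le2\delta+2\textstyle\sum_{s\in W}\|\xi^s\| .
\end{align}
The function $G_\epsilon(u,v)+\frac12\|u-v\|^2$ is convex and nonnegative. Its average over $W'$ is at most $L$ times its average over $W$. By \eqref{eq:val} and \eqref{eq:avg}, for every $\epsilon>0$,
\begin{align}\label{eq:key}
G_\epsilon(\bar u_k,\bar v_k)+\tfrac12\|\bar u_k-\bar v_k\|^2\le L\Big(\epsilon+\ip{\bar r_k}{z^{k+1}-w_\epsilon}+\frac{2B^2E^2}N\Big).
\end{align}

\emph{Step 5: the sequence $u^k$ is bounded.} Suppose that $D_k\to\infty$, and consider the infinitely many $k$ with $\|u^k\|=D_k-1$. Take $\delta=D_k/8$ and $\epsilon=1$. For fixed $\sigma$ and large $k$, we have $E\le2D_k$ and $L\le(48B)^d$. By \eqref{eq:win} and \eqref{eq:close}, also $\|\bar u_k\|\ge D_k/2$.

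Both $\|z^{k+1}\|$ and $D_k$ are $O(\sqrt k)$. So for large $k$ the right side of \eqref{eq:key} is at most $C(1+D_k/\sigma)$, with $C$ independent of $\sigma$. Put $\theta:=R/\|\bar u_k\|\le2R/D_k$. Then $\theta\|\bar u_k-\bar v_k\|\to0$, and \eqref{eq:shrink} gives
\begin{align*}
f(\theta\bar u_k)+g(\theta\bar v_k)\le2RC/\sigma+o(1).
\end{align*}
A cluster point of $\theta\bar u_k$ has norm $R$, so $c_0\le2RC/\sigma$. This is false for large $\sigma$.

\emph{Step 6: the inner product in \eqref{eq:key}.} For fixed $\sigma$, the quantity $E$ is now bounded, so $\|\bar r_k\|=O(1/\sqrt k)$. By size alone, $\ip{\bar r_k}{z^{k+1}}$ is only bounded. Its sign is nevertheless controlled:
\begin{align}\label{eq:sign}
\limsup_k\ip{\bar r_k}{z^{k+1}}\le0 .
\end{align}
To prove this, take a subsequence that realizes the upper limit and along which $\sqrt k\,\bar r_k\to\nu$ and $z^{k+1}/\sqrt k\to\zeta$. Fix any $z'$. Average the inequality $\ip{r^t-r(z')}{Tz^t-Tz'}\ge0$ over $W$, and use \eqref{eq:avg}. This shows that $\ip{r(z')}{\frac1N\sum_{t\in W}Tz^t}$ is bounded above.

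By \eqref{eq:win}, $\frac1N\sum_{t\in W}Tz^t=z^{k+1}+O(1)$. Dividing by $\sqrt k$ gives $\ip{r(z')}\zeta\le0$ for every $z'$. Each $\bar r_k$ is an average of values of $r$, so $\ip{\bar r_k}\zeta\le0$. Hence $\ip\nu\zeta\le0$, which is \eqref{eq:sign}.

\emph{Step 7: convergence.} Fix $\delta\in(0,1]$, and choose $\sigma$ with $\omega(\sigma)<\delta$. Then $L$ is bounded by some $L_0$. By \eqref{eq:sign}, the left side of \eqref{eq:key} has upper limit at most $L_0\epsilon$, for every $\epsilon>0$.

The points $\bar u_k,\bar v_k$ do not depend on $\epsilon$. Since $G_\epsilon\ge0$, it follows that $\bar u_k-\bar v_k\to0$. The same bound then gives $\limsup_k(f(\bar u_k)+g(\bar v_k))\le0$, so $\dist(\bar u_k,S)\to0$ by \eqref{eq:closed}. Finally, \eqref{eq:close} yields $\limsup_k\dist(u^k,S)\le4\delta$ and $\limsup_k\|u^k-v^k\|\le8\delta$. Let $\delta\downarrow0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b) and (c)}\label{app:nec}
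\emph{Step 1: mirror-image agents.} Write points of $\R^3$ as $(h,s)\in\R\times\R^2$. Given a closed proper convex $F$ with bounded domain, put $f_1(h,s):=\gamma F(h,s)$ and $f_2(h,s):=\gamma F(h,-s)$, with $\X_i$ the closure of $\dom f_i$. Start from zero. Give agent 1 the errors $e^k\in\R^3$, and give agent 2 their mirror images under $s\mapsto-s$.

The agents' variables remain mirror images. The average of a point and its mirror image is its projection onto the axis $s=0$. Let $T$ now be the operator of $f=F$ and $g=\mathcal I_{\{s=0\}}$, and let $z^k\in\R^3$ be the block of agent 1. With $\zeta^k:=z^k-2e^k$, Lemma~\ref{lem:dr} becomes
\begin{align}\label{eq:zeta}
\zeta^{k+1}=T(\zeta^k+2e^k)-e^k,\qquad x_1^{k+1}=u(\zeta^k+2e^k),\qquad\zeta^0=e^0=0 .
\end{align}

In (b), suppose first that $\eta_k\ge c$ infinitely often, with $0<c\le1$. Take $F=\frac12\|\cdot\|^2+\mathcal I_{[-1,1]^3}$, so that $\X^*=\{0\}$. At those times let $e^k=(\pm c,0)$, with the sign of the first coordinate of $\zeta^k$. Then $\|x_1^{k+1}\|\ge c$, as required. In (c), replace $\eta_k$ by $\min\{\eta_k,(k+1)^{-1/4}\}$, which is still nonincreasing and not admissible. It may therefore be assumed in both parts that $\eta_k\to0$.

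\emph{Step 2: windows.} Choose $c\in(0,1/2]$ with $\omega(\sigma)>8c$ for all $\sigma>0$. There are arbitrarily late integer intervals $W$ with $\sum_{k\in W}\eta_k>8c$ and with $|W|^2/\min W$ arbitrarily small. Their sizes tend to infinity, because $\eta_k\to0$.

Fix an integer $Q\ge12/c$. For a sequence $W_1,W_2,\dots$ of such intervals, put
\begin{align*}
N_m:=|W_m|,\qquad\tau_m:=2^{-m}/Q,\qquad R_m:=4^mQN_m,\qquad t_0:=0,\qquad t_m:=t_{m-1}+2^mR_m^2 .
\end{align*}
Choose the intervals one at a time, so that $N_m$ is increasing and
\begin{align}\label{eq:windows}
\max W_{m-1}<t_m\le\min W_m,\qquad\eta_k\le\tau_m\quad(k\in W_m).
\end{align}
The first inequality, needed for $m\ge2$, holds once $N_m$ is large. The others hold once $W_m$ is late and $N_m^2/\min W_m$ is small. Call the indices $t_{m-1}\le k<t_m$ stage $m$. Thus $W_m$ lies in stage $m+1$.

\emph{Step 3: a path for the multiplier.} In $\R^2$, put
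\begin{align*}
\ell_m:=(1,2^{-m}),\qquad w_0:=0,\qquad w_m:=w_{m-1}+R_m\ell_m,\qquad\alpha_m:=2^{-m}\ell_m/R_m .
\end{align*}
Let $\Gamma_m$ be the segment from $w_{m-1}$ to $w_m$, and let $\Gamma$ be the union of these segments. The points $\bar w^k:=w_{m-1}+(k-t_{m-1})\alpha_m$, for $t_{m-1}\le k\le t_m$, traverse $\Gamma_m$.

Put $\nu_m:=(-2^{-m},1)$. The function $\ip{\nu_m}\cdot$ increases along $\Gamma$ before $\Gamma_m$, is constant on $\Gamma_m$, and decreases afterwards. For $m\ge2$, its value on $\Gamma_m$ is at least $2^{-m}R_{m-1}$. Put $\beta_m:=\nu_m/\ip{\nu_m}{w_m}$ for $m\ge2$, and $\beta_1:=0$. Then
\begin{align}\label{eq:sizes}
\|\beta_{m+1}\|\le4\tau_m/N_m,\qquad\|\alpha_m\|\le\tau_m/(2N_m).
\end{align}
Let $\mathcal B$ be the closed convex hull of the $\beta_m$, and define
\begin{align*}
\psi(w):=1-\max_{\beta\in\mathcal B}\ip\beta w .
\end{align*}
This function is concave, Lipschitz and at most $1$, and it is nonnegative on $\Gamma$. On $\Gamma_m$ with $m\ge2$, it vanishes and has the supergradient $-\beta_m$. The $\beta_m$ tend to zero and have negative first coordinates for $m\ge2$. Hence $\psi(w+(t,0))\to1$ as $t\to\infty$, for every $w$.

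\emph{Step 4: the problem.} In (c), put $\varphi:=0$ and $\alpha_m^\circ:=0$; the errors will move the multiplier along $\Gamma$. In (b) the tolerances may vanish between the windows, so the cost must do this. There, put $\alpha_m^\circ:=\alpha_m$ and
\begin{align*}
\varphi(w):=\inf_m\varphi_m(w),\qquad\varphi_m(w):=\sum_{j\le m}\ip{\alpha_j}{w_j-w_{j-1}}+\ip{\alpha_m}{w-w_m}.
\end{align*}
The function on $\Gamma$ that equals $\varphi_j$ on each $\Gamma_j$ is continuous. Its difference from $\varphi_m$ vanishes on $\Gamma_m$. For fixed $j$, the slope $\ip{\alpha_m}{\ell_j}$ decreases with $m$. So $\varphi_m$ minus this function decreases along $\Gamma$ before $\Gamma_m$ and increases afterwards. It follows that $\varphi=\varphi_m$ on $\Gamma_m$, for every $m$.

Also $\ip{\alpha_j}{w_j-w_{j-1}}\le2^{1-j}$ and $\ip{\alpha_m}{w_m}\ge0$. Thus $\varphi_m(w)\le2+\|\alpha_m\|\|w\|$, and letting $m\to\infty$ gives $\varphi\le2$.

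In both parts, $\varphi$ is therefore concave, Lipschitz, bounded above and nondecreasing in the first coordinate, and it has the supergradient $\alpha_m^\circ$ on $\Gamma_m$. Define
\begin{align*}
F(h,s):=\mathcal I_{[0,1]}(h)+\sup_w\big\{\varphi(w)+h\psi(w)+\ip ws\big\}.
\end{align*}
This function is closed and convex. Its domain is bounded, since $\varphi$ and $\psi$ are Lipschitz. Moving $w$ in the direction $(1,0)$ shows that $F(h,0)=h+\sup\varphi$ for $h\in[0,1]$. As $F(h,s)+F(h,-s)\ge2F(h,0)$, the origin is a solution and every solution has $h=0$. So Assumption~\ref{as:bounded} holds.

In (c), $F$ is the linear cost $h$ restricted to $\{0\le h\le1,\ s\in h\mathcal B\}$. The origin minimizes each $f_i$, so it forms a saddle point with zero multipliers.

Now let $w\in\Gamma_m$ and $h\in[0,1]$, with $h=0$ if $m=1$. Put $s:=h\beta_m-\alpha_m^\circ$. Then $w$ attains the supremum defining $F(h,s)$, and $h\psi(w)=0$. Since $\psi(w)\ge0$, the inequality $F(h',s')\ge\varphi(w)+\ip w{s'}$ holds everywhere, with equality at $(h,s)$. Hence $(0,w)\in\partial F(h,s)$, which gives
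\begin{align}\label{eq:T}
u(h,w+s)=(h,s),\qquad T(h,w+s)=(h,w).
\end{align}

\emph{Step 5: the errors.} Define heights $\bar h^k$ and increments $\theta_k$, both zero outside the windows. In $W_m$, start at height $0$ and put $\bar h^{k+1}:=\bar h^k+\theta_k$. Take $\theta_k=\eta_k/2$ until the height reaches $c$. Then take $\theta_k=-\eta_k/2$ until it falls below $\tau_m$, and $\theta_k=0$ afterwards. After the last index of $W_m$, reset the height to $0$.

The rise and the fall use increments of total size at most $2c+\tau_m\le3c$, while more than $4c$ is available. So both end inside $W_m$, and the reset changes the height by less than $\tau_m$. By \eqref{eq:windows}, $h_k:=\bar h^k+2\theta_k$ lies in $[0,1]$.

For $k\ge1$ in stage $m$, put
\begin{align*}
e^k:=(\theta_k,\ \alpha_m-\alpha_m^\circ).
\end{align*}
In (b), $\|e^k\|\le\eta_k$ is immediate. In (c), monotonicity and $k<\min W_m$ give $\eta_k\ge8c/N_m\ge2\|\alpha_m\|$, so again $\|e^k\|\le\eta_k$.

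\emph{Step 6: the run follows the reference.} Put $\bar\zeta^k:=(\bar h^k,\bar w^k)$ and $\bar z^k:=\bar\zeta^k+2e^k$. Consider the defect $\|T\bar z^k-e^k-\bar\zeta^{k+1}\|$ for $k$ in stage $m$, leaving the resets aside.
\begin{itemize}
\item In (b), $\bar z^k=(h_k,\bar w^{k+1}-\alpha_m)$. By \eqref{eq:T} with $w=\bar w^{k+1}$, the defect is at most $h_k\|\beta_m\|$.
\item In (c), for $k\ge1$, $\bar z^k=(h_k,\bar w^k+2\alpha_m)$ and the defect is $\|r(\bar z^k)\|$. The point $\bar w^k+2\alpha_m$ lies on $\Gamma_m$, except at the last index of the stage, when it is within $\|\alpha_m\|$ of it. By \eqref{eq:T}, the defect is at most $h_k\|\beta_m\|$, plus $\|\alpha_m\|$ at that index. For $k=0$ it is $\|\alpha_1\|$.
\end{itemize}
Since $h_k=0$ outside the windows, \eqref{eq:sizes} bounds the sum of all defects, resets included, by
\begin{align*}
\|\alpha_1\|+\sum_m\big(N_m\|\beta_{m+1}\|+\tau_m+\|\alpha_m\|\big)\le6/Q\le c/2 .
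\end{align*}
The update \eqref{eq:zeta} is nonexpansive in $\zeta^k$. Hence $\|z^k-\bar z^k\|=\|\zeta^k-\bar\zeta^k\|\le c/2$ for all $k$.

Each $W_m$ contains an index $k$ with $\bar h^k\ge c$, and so with $h_k\ge c-\tau_m$. By \eqref{eq:T}, $\bar z^k$ is within $\|\beta_{m+1}\|+\|\alpha_{m+1}\|$ of a point whose image under $u$ has first coordinate $h_k$. The first coordinate of $x_1^{k+1}=u(z^k)$ is therefore at least $c/2-o(1)$ as $m\to\infty$. Every solution has first coordinate $0$, so $\limsup_k\dist(x_1^k,\X^*)\ge c/2$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
Use the orbit of Lemma~\ref{lem:dr}, normalized as in Appendix~\ref{app:conv}. Let $D\ge6\sqrt n$ bound the diameter of $\dom f$, so that $\|u^t\|\le D$. Fix $\chi\in(3\sqrt n\,\eta,D]$. After discarding finitely many iterations, $\|\xi^t\|\le\chi$ for all $t$.

\emph{Part (a).} By \eqref{eq:growth}, Theorem~\ref{thm:scales} applies for all large $K$, with $V=3\chi$ and $N=\lceil D/\chi\rceil$. Put $\rho:=3C_d\chi N$, so that $\chi N\le\rho\le6C_dD$. The points $z^{K-N},\dots,z^K$ lie within $\rho$ of $z^K$. For $s,t\in[K-N,K-1]$, \eqref{eq:fne} gives
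\begin{align*}
\|r^s-r^t\|^2\le\|z^s-z^t\|^2-\|z^{s+1}-z^{t+1}\|^2+8\rho\chi .
\end{align*}
Sum over all such pairs, telescoping along each diagonal. The result is
\begin{align*}
2N\textstyle\sum_t\|r^t\|^2-2\big\|\sum_tr^t\big\|^2\le16N\rho^2 .
\end{align*}
As $\|\sum_tr^t\|\le2\rho$, it follows that $\sum_t\|r^t\|^2\le12\rho^2$.

Put $\varrho:=\|r^K\|$. Since $\|r^{t+1}\|\le\|r^t\|+\chi$, at least $\min\{N,\lfloor\varrho/(2\chi)\rfloor\}$ terms of this sum are at least $\varrho^2/4$. So $\varrho<2\chi$, or $\varrho^2\le48\rho^2/N$, or $\varrho^3\le192\rho^2\chi$. In each case $\varrho\le C'(D^2\chi)^{1/3}$, with $C'$ depending only on $d$. Finally, $\|\x^{K+1}-\Pi\x^{K+1}\|^2+\|\A\x^{K+1}-\bb\|^2\le\varrho^2$. Let $\chi\downarrow3\sqrt n\,\eta$.

\emph{Part (b).} The proof of (a) gives $r^k\to0$. Taking $r'=r^k$ in \eqref{eq:basic} and minimizing over $(u',v')$ gives
\begin{align*}
\Phi(z^k)\le P(r^k)+2D\|r^k\|,\qquad r^k\in\dom P=\dom f-\dom g .
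\end{align*}
If the sets are polyhedral, so is $\dom P$. Under the other hypothesis, $0\in\relint\dom P$. In either case the convex function $P$ is upper semicontinuous at $0$ relative to its domain \cite[Theorems 10.1, 10.2 and 20.5]{rockbook}. Hence $\limsup_k\Phi(z^k)\le0$, and \eqref{eq:closed} gives $\dist(u^k,S)\to0$. This implies \eqref{eq:goal}. \qed

\begin{thebibliography}{99}
\bibitem{boyd} S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein, ``Distributed optimization and statistical learning via the alternating direction method of multipliers,'' \emph{Foundations and Trends in Machine Learning}, vol.~3, pp.~1--122, 2011.

\bibitem{ks} V.~Khatana and M.~V. Salapaka, ``DC-DistADMM: ADMM algorithm for constrained optimization over directed graphs,'' arXiv:2003.13742, 2020.

\bibitem{melbourne} J.~Melbourne, G.~Saraswat, V.~Khatana, S.~Patel, and M.~V. Salapaka, ``On the geometry of consensus algorithms with application to distributed termination in higher dimension,'' in \emph{Proc. IFAC World Congress}, 2020.

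\bibitem{jc} W.~Jiang and T.~Charalambous, ``Fully distributed alternating direction method of multipliers in digraphs via finite-time termination mechanisms,'' arXiv:2107.02019, 2021.

\bibitem{rk} K.~Rokade and R.~K. Kalaimani, ``Distributed ADMM with linear updates over directed networks,'' arXiv:2010.10421, 2020.

\bibitem{jgkc} W.~Jiang, A.~Grammenos, E.~Kalyvianaki, and T.~Charalambous, ``An asynchronous approximate distributed alternating direction method of multipliers in digraphs,'' arXiv:2104.11866, 2021.

\bibitem{rock76} R.~T. Rockafellar, ``Monotone operators and the proximal point algorithm,'' \emph{SIAM Journal on Control and Optimization}, vol.~14, pp.~877--898, 1976.

\bibitem{eb} J.~Eckstein and D.~P. Bertsekas, ``On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators,'' \emph{Mathematical Programming}, vol.~55, pp.~293--318, 1992.

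\bibitem{ey} J.~Eckstein and W.~Yao, ``Relative-error approximate versions of Douglas--Rachford splitting and special cases of the ADMM,'' \emph{Mathematical Programming}, vol.~170, pp.~417--444, 2018.

\bibitem{zas} A.~J. Zaslavski, ``Convergence of a proximal point method in the presence of computational errors in Hilbert spaces,'' \emph{SIAM Journal on Optimization}, vol.~20, pp.~2413--2421, 2010.

\bibitem{bcp} M.~Bravo, R.~Cominetti, and M.~Pavez-Sign\'e, ``Rates of convergence for inexact Krasnosel'skii--Mann iterations in Banach spaces,'' \emph{Mathematical Programming}, vol.~175, pp.~241--262, 2019.

\bibitem{rly} E.~K. Ryu, Y.~Liu, and W.~Yin, ``Douglas--Rachford splitting and ADMM for pathological convex optimization,'' arXiv:1801.06618, 2018.

\bibitem{bm} H.~H. Bauschke and W.~M. Moursi, ``On the Douglas--Rachford algorithm for solving possibly inconsistent optimization problems,'' arXiv:2106.11547, 2021.

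\bibitem{act} R.~Andrews, J.~Carpentier, and A.~Taylor, ``Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms,'' arXiv:2506.22428, 2025.

\bibitem{ehn} H.~W. Engl, M.~Hanke, and A.~Neubauer, \emph{Regularization of Inverse Problems}. Kluwer, 1996.

\bibitem{lm} P.-L. Lions and B.~Mercier, ``Splitting algorithms for the sum of two nonlinear operators,'' \emph{SIAM Journal on Numerical Analysis}, vol.~16, pp.~964--979, 1979.

\bibitem{brezis} H.~Br\'ezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

\bibitem{eg} L.~C. Evans and R.~F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\bibitem{rockbook} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{ds} C.~M. Dafermos and M.~Slemrod, ``Asymptotic behavior of nonlinear contraction semigroups,'' \emph{Journal of Functional Analysis}, vol.~13, pp.~97--106, 1973.
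\end{thebibliography}

\end{document}
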